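# Distributed estimation of spiked eigenvalues at and below the local phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan and Hu proved asymptotic normality of a one-round distributed estimator of a spiked eigenvalue, provided the spike exceeds the phase transition threshold of every machine. We show that spikes at or below these thresholds can also be estimated, assuming four moments and using $O(\log^2p)$ bits per machine in dimension $p$. Below the thresholds, our estimator is asymptotically normal at rate $m^{-1/2}$, where $m$ is the number of machines, and its variance is explicit. For equal sample sizes we determine the statistical error through the whole transition. At the threshold it has order $m^{-1/2}p^{-1/3}$. For Gaussian data with one upper spike and aspect ratios below one, no one-round procedure with short messages improves the subcritical variance or any of these rates.

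## 1. Introduction

When the dimension $p$ is proportional to the sample size $n$, the sample covariance matrix distorts the population spectrum. In the spiked population model of [11], all population eigenvalues equal one except for a fixed number of spikes $\alpha_j=1+\theta_j$. Put $y=p/n$. It was shown in [2, 3] that a spike produces a sample eigenvalue outside the support of the Marčenko–Pastur (M-P) law exactly when $|\theta_j|>\sqrt y$. The transition takes place in a window of width $p^{-1/3}$ [2]. The central limit theorem (CLT) for the outliers is given in [1], and their fluctuations near the threshold are bounded in [7].

Large data sets are often divided among machines that can communicate very little. Distributed estimation of principal components is studied in [9, 15, 16], with $p$-dimensional vectors as messages. For the eigenvalues, Yan and Hu [21] average one number per machine. Their main result, Theorem 4, concerns a fixed number $m$ of machines with $y_\ell=p/n_\ell<1$. It gives asymptotic normality with variance $1/\sum_\ell n_\ell\sigma_\ell^{-2}$, where $\sigma_\ell^2=2\alpha_k^2\theta_k^2/(\theta_k^2-y_\ell)$ for Gaussian data. It requires $|\theta_k|>\sqrt{y_\ell}$ for every $\ell$ (their Assumption 7), which they identify as a limitation: the pooled sample can see spikes that no single machine sees. The recent online extension [22] also requires every spike to exceed every local threshold.

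This paper treats the spikes excluded by that assumption.

* For spikes below all local thresholds, we prove a joint CLT as $m\to\infty$, with no relation between $m$ and $p$ (Theorem 2).
* For equal sample sizes and $m\gg\log p$, we bound the error uniformly in $\varepsilon=|\theta_k|-\sqrt y$. The squared error has order $\varepsilon^2/m$ below the window, $p^{-2/3}/m$ inside it, and $1/(mp\varepsilon)$ above it (Theorem 3).
* We prove matching lower bounds for arbitrary short messages, with the exact constant below the threshold (Theorem 4).

Several ingredients come from earlier work. Our local statistics are centered, symmetrized versions of the cycle statistics in [13]. Signed cycles describe likelihood ratios of spiked models in [5], and traces of powers are used for inference in [19]. It is shown in [17] that one Gaussian sample carries a bounded amount of information about a weak spike. Our subcritical constant is the mixed derivative of the covariance function found there. For the lower bound, we use the Fisher information approach of [6], hypercontractivity for spherical harmonics in the spirit of [12], loop equations as in [8], and the second moment computation of [18].

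Section 2 sets up the model and the local statistics. Section 3 constructs the weighted estimator, and Section 4 analyzes the statistical error. Section 5 is a discussion. The proofs are in the Appendix.

## 2. Problem setup

Machine $\ell\in\{1,\dots,m\}$ observes $Vx_i^{(\ell)}\in\mathbb R^p$, $i\le n_\ell$. The real $p\times p$ matrix $V$ satisfies
$$V^\top V=I+\sum_{j=1}^M\theta_ju_ju_j^\top,\qquad|\theta_1|\ge\dots\ge|\theta_M|,$$
with orthonormal $u_j$. Thus $\Sigma=VV^\top$ has spikes $\alpha_j=1+\theta_j$. Put $y_\ell=p/n_\ell$.

**Assumption 1.** The entries of the $x_i^{(\ell)}$ are real and independent, and identically distributed within each machine. They have mean 0, variance 1 and fourth moment $\gamma_4$. Their fourth powers are uniformly integrable over $\ell$ and $p$.

**Assumption 2.** $M$ and $\delta\in(0,1)$ are fixed and known, $\delta\le y_\ell\le1/\delta$, and $|\theta_j|\le1/\delta$.

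Limits are taken as $p\to\infty$, and $m,n_\ell,\theta_j,V$ may depend on $p$. Constants $c,C$ and those implicit in $\lesssim,\asymp$ depend only on $\delta,M,\gamma_4$. The symbol $\oint$ includes the factor $dz/(2\pi i)$.

Consider one machine and drop $\ell$. Let $\sum^*$ denote the average over all tuples of distinct indices $i_1,\dots,i_r$. With $D_i=Vx_ix_i^\top V^\top-I$, define
$$T(x^r)={\sum}^*\operatorname{tr}(D_{i_1}\cdots D_{i_r}),$$
and extend $T$ linearly to polynomials with $f(0)=0$. By independence, $\mathbb ET(f)=\sum_jf(\theta_j)$ exactly.

To describe the fluctuations, let $W_i=x_ix_i^\top-I$ and
$$U(A_1,\dots,A_r)={\sum}^*\operatorname{tr}(A_1W_{i_1}\cdots A_rW_{i_r}),\qquad U_r=U(I,\dots,I).$$
These variables are centered, and those with different $r$ are orthogonal. Given a degree bound $r_*\le\sqrt p$, set
$$A(z)=\frac Iz+\sum_j\beta_j(z)u_ju_j^\top,\qquad\beta_j(z)=\frac{\alpha_j}{z-\theta_j}-\frac1z,\qquad H(z)=\sum_{r\le r_*}\frac{U(A(z),\dots,A(z))}r,$$
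where the $r$th term has $r$ arguments. Write $H=\sum_{s\ge0}H_s$, where $H_s$ collects the terms with $s$ rank-one factors. In particular $H_0=\sum_rz^{-r}U_r/r$.

**Lemma 1.** *Under Assumptions 1–2, the following hold uniformly over machines.*

(i) *If $f(0)=0$ and $\deg f\le r_*$, then $T(f)-\sum_jf(\theta_j)=\oint f'H$, for any contour winding once around $0$ and all $\theta_j$.*

(ii) *For any contour avoiding these points and any continuous $g$,*
$$\mathbb E\Big|\oint gH_s\Big|^2\le C\sum_{j_1,\dots,j_s}\sum_{r\le r_*}\frac{y^r}r\Big(\frac{Cr}p\Big)^s\Big|\oint g\,z^{s-r}\beta_{j_1}\cdots\beta_{j_s}\Big|^2.$$

(iii) *If $\sqrt y+c\le|z|\le C$ and all $|z-\theta_j|\ge c$, then $\|H_0(z)\|_2\lesssim1$ and $\|H(z)-H_0(z)\|_2\lesssim p^{-1/2}$.*

(iv) *$\mathbb EU_r^2\le Cry^r$ for $r\le\sqrt p$. For fixed $r$, the variables $U_r^2$ are uniformly integrable and $\mathbb EU_r^2=\nu_r+o(1)$, where $\nu_1=(\gamma_4-1)y$ and $\nu_r=2ry^r$ for $r\ge2$.*

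Large spikes dominate high powers, so we filter them out. For a positive multiple $t\le3/\delta$ of $\delta/20$, let $\mathcal E_1=\{|z|\le t\}$. Let $\mathcal E_0$ be the closed complex $\delta/20$-neighborhood of $\{x\in\mathbb R:t+\delta/4\le|x|\le1/\delta\}$, and put $\mathcal E=\mathcal E_0\cup\mathcal E_1$.

By Walsh's theorem [20], a function holomorphic near a compact set with connected complement is approximated there by polynomials, with error exponentially small in the degree. Apply this to a slight enlargement of $\mathcal E$ and use Cauchy's estimate. For every accuracy $\varpi\le1/2$, we obtain a real polynomial $\chi$ with
$$|\chi-1_{\mathcal E_1}|+|\chi'|\le\varpi\ \text{ on }\mathcal E,\qquad\deg\chi\le C\log(1/\varpi).\tag{1}$$
Call $t$ *admissible* if $t\ge\max_\ell\sqrt{y_\ell}+\delta/20$ and no $|\theta_j|$ lies in $(t-\delta/20,\,t+\delta/4)$.

## 3. Weighted moment estimator

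We start with initial values. Each machine sends $T^{(\ell)}(x^r)$ for $r\le M$. Let $\bar T_r$ be their averages over machines. Newton's identities determine complex numbers $\tilde\theta_1,\dots,\tilde\theta_M$ with power sums $\bar T_1,\dots,\bar T_M$. Put $\Delta=\max_{r\le M}|\bar T_r-\sum_j\theta_j^r|$.

**Theorem 1 (Consistency).** *Let Assumptions 1–2 hold and $m\to\infty$. Then $\Delta=O_P(m^{-1/2})$ and, after relabeling, $\tilde\theta_j-\theta_j\to0$ in probability for all $j$. If $\theta_k$ is at distance at least $\delta$ from the other spikes, then $\tilde\theta_k$ is real with probability tending to one, and $\tilde\theta_k-\theta_k=O_P(m^{-1/2})$. Moreover,*
$$\hat\gamma_4=1+\frac{\sum_\ell(T^{(\ell)}(x)-\bar T_1)^2}{\sum_\ell y_\ell}\to\gamma_4\quad\text{in probability.}$$

Since $m$ may be arbitrarily large, even the small bias caused by the filter must be removed. The server therefore computes
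$$P^{(\ell)}(f)=T^{(\ell)}(f\chi)-\sum_jf(\tilde\theta_j)\,(\chi-1_{\mathcal E_1})(\tilde\theta_j).$$

**Proposition 1.** *Let Assumptions 1–2 hold, let $t$ be admissible, and let $f(0)=0$ and $\deg(f\chi)\le r_*$. Put $\|f\|=\max_{\mathcal E}(|f|+|f'|)$. Then*
$$P^{(\ell)}(f)=\sum_{|\theta_j|<t}f(\theta_j)+\oint_{|z|=t}f'H^{(\ell)}+\zeta^{(\ell)}+\zeta.$$
*The variable $\zeta^{(\ell)}$ is centered, depends only on machine $\ell$, and has $\|\zeta^{(\ell)}\|_2\lesssim\varpi\|f\|$. On the event $\Delta\le c$, we have $|\zeta|\lesssim\varpi\|f\|\Delta$.*

**Assumption 3.** $\gamma_4>1$. There is a nonempty set $\mathcal S$ of weak spikes, at mutual distances at least $\delta$, with $|\theta_j|\le\min_\ell\sqrt{y_\ell}-\delta$. The other spikes satisfy $|\theta_j|\ge\max_\ell\sqrt{y_\ell}+\delta$.

Choose $t$ with $t-\max_\ell\sqrt{y_\ell}\in[\delta/10,\delta/5]$, and take $\varpi=1/p$. Each machine also sends $T^{(\ell)}(x^r\chi)$ for $r\le r_0=\lceil\log\log p\rceil$. The server takes the initial values in $\mathcal E_1$ as its estimate $\tilde\theta_{\mathcal S}$ of the weak spikes, both being listed in increasing order.

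Let $\nu_{\ell r}$ be $\nu_r$ at $y=y_\ell$, and let $\hat\nu_{\ell r}$ be the same with $\hat\gamma_4$ in place of $\gamma_4$. Put $a_r=(r\theta_j^{r-1})_{j\in\mathcal S}$ and define $\tilde a_r$ likewise from $\tilde\theta_{\mathcal S}$. The weighted estimator is
$$\hat\theta_{\mathcal S}=\tilde\theta_{\mathcal S}+\Big(\sum_{\ell,\,r\le r_0}\frac{\tilde a_r\tilde a_r^\top}{\hat\nu_{\ell r}}\Big)^{-1}\sum_{\ell,\,r\le r_0}\frac{\tilde a_r}{\hat\nu_{\ell r}}\Big(P^{(\ell)}(x^r)-\sum_{j\in\mathcal S}\tilde\theta_j^r\Big),\tag{2}$$
and $\hat\alpha_j=1+\hat\theta_j$. Estimators may be given any value on the events where they are undefined.

**Theorem 2 (Asymptotic normality).** *Let Assumptions 1–3 hold, and let $m\to\infty$ at any rate. Then*
$$\mathcal J^{1/2}(\hat\alpha_{\mathcal S}-\alpha_{\mathcal S})\Rightarrow\mathcal N(0,I),$$
*where, for $i,j\in\mathcal S$,*
$$\mathcal J_{ij}=\sum_{\ell=1}^m\left[\frac{y_\ell}{2(y_\ell-\theta_i\theta_j)^2}+\frac{3-\gamma_4}{2(\gamma_4-1)y_\ell}\right].$$
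*The same holds with $\mathcal J$ replaced by its plug-in estimate.*

**Remark 1.** The variance does not involve the eigenvectors, and $y_\ell\ge1$ is allowed. All quantities needed for confidence regions are estimated from the messages.

## 4. Statistical error analysis

The variance in Theorem 2 tends to zero as a spike rises to the threshold. The variance in [21], which is on a scale $p$ times smaller, diverges as the spike descends to it. The following function joins the two regimes. With $\varepsilon=|\theta|-\sqrt y$, let
$$\iota(\theta,y)=\begin{cases}\varepsilon^{-2},&\varepsilon\le-p^{-1/3},\\p^{2/3},&|\varepsilon|<p^{-1/3},\\p\varepsilon,&\varepsilon\ge p^{-1/3}.\end{cases}$$

Suppose that $y_\ell=y$ for all $\ell$. Let $K_*$ be the largest power of two below $c_*p^{1/3}$, and take $\varpi=e^{-C_*K_*}$. The constants $c_*,C_*$ are fixed in the proof. For $K\in\{1,2,4,\dots,K_*\}$ and a sign $\varsigma$, put
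$$f_K(x)=\frac1K\sum_{K<r\le2K}\Big(\frac{\varsigma x}{\sqrt y}\Big)^r.$$

**Algorithm 1.**

1. Each machine sends $T^{(\ell)}(x^r)$ for $r\le M$, and $T^{(\ell)}(f_K\chi)$ for all $K,\varsigma,t$.
2. The server orders the $\tilde\theta_j$ by decreasing modulus. If $|\tilde\theta_k|\le\sqrt y-\delta/10$, it returns $\check\alpha_k=1+\tilde\theta_k$.
3. Otherwise it takes $\varsigma=\operatorname{sign}\tilde\theta_k$ and the $t$ nearest to $|\tilde\theta_k|+\delta/2$. It computes
$$Z_K=\frac1m\sum_\ell P^{(\ell)}(f_K)-\sum_{j>k}f_K(\tilde\theta_j).$$
4. Let $K_1$ be the first $K$ with $Z_K\notin[1/2,2]$, or $K_*$ if there is none. If $Z_{K_1}\le2$, put $\hat K=K_1$. Otherwise let $\hat K$ be the largest power of two not exceeding $\sqrt{K_1K_*}$.
5. The server returns $\check\alpha_k=1+x$, where $x$ has sign $\varsigma$ and solves $f_{\hat K}(x)=Z_{\hat K}$.

**Theorem 3 (Error through the transition).** *Let Assumptions 1–2 hold, with $y_\ell=y$ for all $\ell$ and $m/\log p\to\infty$. Suppose $\big||\theta_j|-|\theta_k|\big|\ge\delta$ for $j\ne k$. Then, wherever the spikes lie relative to $\pm\sqrt y$,*
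$$\check\alpha_k-\alpha_k=O_P\big((m\,\iota(\theta_k,y))^{-1/2}\big).$$

We now turn to optimality.

**Definition 1.** In a *one-round $b$-bit protocol*, each machine sends a possibly randomized function of its own data. For every parameter value considered, this message lies in a fixed set of at most $2^b$ elements with probability at least $1-p^{-3}$. The estimator is any function of the messages.

**Remark 2.** Both estimators above send $O(\log p)$ numbers per machine. Round each number $Z$ randomly and without bias to a neighboring point of $\{\pm((1+1/p)^i-1):i\ge0\}$. This adds centered noise of $L^2$ norm at most $(1+\|Z\|_2)/p$, independently across machines, which the error bounds in the proofs absorb. By Lemma 1 and Chebyshev's inequality, $|Z|\le e^p$ with probability at least $1-p^{-4}$. So Theorems 2 and 3 hold for protocols with $b=O(\log^2p)$.

**Assumption 4.** The observations are $\mathcal N(0,I+\theta vv^\top)$, with $\theta>0$ and an unknown unit vector $v$ common to all machines. Also $\delta\le y_\ell\le1-\delta$ and $b\le p^{1/100}$.

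Because $v$ is shared, messages could exploit correlations between the eigenvectors on different machines. The next proposition rules out such a gain. For the message of one machine, let $J(\theta)$ be its Fisher information about $\theta$ when $v$ is known, averaged over uniform $v$.

**Proposition 2.** *Under Assumption 4, uniformly over $b$-bit messages and $\theta\in[\delta,1/\delta]$, we have $J(\theta)\lesssim\iota(\theta,y)$. If also $\theta\le\sqrt y-\delta$, then*
$$J(\theta)\le\frac y{2(y-\theta^2)^2}+o(1).$$

**Theorem 4 (Optimality).** *Let Assumption 4 hold and $\theta_0\in[\delta,1/\delta]$. The infima below are over one-round $b$-bit protocols.*

(i) *Put $\mathcal I=\sum_\ell\iota(\theta_0,y_\ell)$. For all large $p$ and all $m\ge1$,*
$$\inf\ \sup_{v,\ |\theta-\theta_0|\le\mathcal I^{-1/2}}\mathbb E\min\{\mathcal I(\hat\theta-\theta)^2,1\}\ge c.$$

(ii) *Suppose $\theta_0\le\min_\ell\sqrt{y_\ell}-\delta$ and $m\to\infty$. Put $\mathcal J=\sum_\ell y_\ell/\{2(y_\ell-\theta_0^2)^2\}$. For every $A>0$,*
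$$\liminf_{p\to\infty}\ \inf\ \sup_{v,\ |\theta-\theta_0|\le\sqrt{A/\mathcal J}}\mathbb E\min\{\mathcal J(\hat\theta-\theta)^2,A\}\ge\frac A{A+4\pi^2}.$$

By Theorem 2, the estimator (2) has limiting risk at most one in (ii), for every $A$. Letting $A\to\infty$ shows that its variance is optimal. Part (i) matches Theorem 3. It also shows that $m\to\infty$ is necessary for consistent estimation of a weak spike from short messages.

**Example 1.** Take Gaussian data with $y_\ell=1/2$ and one spike $\alpha=3/2$. No machine has an outlier, so the theorem of [21] does not apply. Theorem 2 gives $\sqrt m(\hat\alpha-\alpha)\Rightarrow\mathcal N(0,1/4)$, and by Theorem 4 the constant $1/4$ cannot be lowered. At $\alpha=1+1/\sqrt2$, the optimal error has order $m^{-1/2}p^{-1/3}$ when $m\gg\log p$.

## 5. Discussion

The local phase transition does not prevent one-round estimation. It determines how much information a short message can carry: order $1$ below the threshold, $p^{2/3}$ at it, and $p$ above it.

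Some questions remain open. Near the threshold we obtain the order of the error, but neither a limit law nor an optimal constant, and the upper bound there assumes equal sample sizes. The lower bounds concern one positive $\theta$, Gaussian data and $y_\ell<1$, and the exponent $1/100$ is not optimized. Finally, our results concern accuracy and communication. Algorithm 1 uses U-statistics of degree of order $p^{1/3}$, and we make no claim that they can be computed in polynomial time.

## Appendix

### Proof of Lemma 1

(i) Put $B=\Sigma-I$ and substitute $D_i=B+VW_iV^\top$ in $T(x^k)$. Rotate each trace cyclically and average out the unused indices. The terms with $r\ge1$ random factors then sum to
$$\frac kr\sum_{e_1+\dots+e_r=k-r}U(V^\top B^{e_1}V,\dots,V^\top B^{e_r}V).$$
For large $|z|$, we have $A(z)=\sum_{e\ge0}z^{-e-1}V^\top B^eV$. So the display equals $r^{-1}\oint kz^{k-1}U(A(z),\dots,A(z))$. This integral vanishes for $r>k$, and (i) follows.

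(ii) Let $A,A'$ be words of length $r$, each with $s$ letters of the form $u_ju_j^\top$ and all other letters equal to $I$. Give each $W$ in the trace two slots, one for each matrix index. Let $\mu$ be the matching that joins the two slots of each $W$. Let $\tau$ join the two slots adjacent to each letter, so that $\mu\cup\tau$ is a single cycle. Call a link *marked* if its letter has rank one.

We have $\mathbb EW_{ab}W_{cd}=(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})w_{ab}$, where $w_{ab}=1$ for $a\ne b$ and $w_{aa}=(\gamma_4-1)/2$. Hence
$$\mathbb EU(A)U(A')=\frac{(n-r)!}{n!}\sum_hE_h.$$
Here $h$ runs over the $2^rr!$ permutations of the slots that preserve $\mu$. The number $E_h$ is a sum over labelings of the slots by $1,\dots,p$. Each summand is the product of the entries of $A$ along $\tau$, of $A'$ along $h\tau$, and of $w$ along $\mu$.

Delete the marked links of both words from $\tau\cup h\tau$. What remains consists of $\omega$ intact cycles and some paths. In a nonzero summand, labels are constant on each component, and each path carries two factors $u_j(\cdot)$.

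Since $\mu\cup\tau$ is connected, we can choose $\omega$ links of $\mu$ forming a forest that attaches every intact cycle to a path. If $s=0$, choose instead a spanning tree with $\omega-1$ links. Bound every other factor $w$ by $\kappa=\max\{1,(\gamma_4-1)/2\}$, and sum the labels starting from the leaves. Each cycle contributes at most $p+\kappa$. Each path contributes at most 1, by Cauchy–Schwarz. Thus
$$|E_h|\le\kappa^{r+1}x^\omega,\qquad x=(p+\kappa)/\kappa.$$

We need a counting identity. Fix a perfect matching with $a$ links, of which $a'$ are marked. Sum $x^\omega$ over all second perfect matchings, where $\omega$ counts the cycles of the union that contain no marked link. The result is
$$(2a'-1)!!\prod_{i=a'}^{a-1}(x+2i).$$
To see this, insert the links one at a time, marked links first. A new link either forms its own cycle or enters one of the $i$ existing links of the second matching, in one of two orientations.

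A pair $(h,A')$ determines the partial matching formed by the $r-s$ unmarked links of $h\tau$. Each partial matching comes from at most $2r(2s-1)!!M^s$ pairs, because exactly $2r$ permutations preserve both $\mu$ and $\tau$. Add $s$ new marked links to $\tau$, and match their slots to the $2s$ free slots in any of $(2s)!$ ways. This leaves $\omega$ unchanged. By the identity with $a=r+s$ and $a'=2s$, the sum of $x^\omega$ over partial matchings is at most $4^s(x+4r)^{r-s}$. As $r\le\sqrt p$, we obtain, with $0^0=1$,
$$\sum_{A'}|\mathbb EU(A)U(A')|\le Cry^r(Cs/p)^s.$$
By Schur's test,
$$\mathbb E\Big|\sum_Ac_AU(A)\Big|^2\le Cry^r(Cs/p)^s\sum_A|c_A|^2.\tag{3}$$
Now (ii) follows from orthogonality in $r$ and $\binom rss^s\le(er)^s$.

(iii) In the same way, (3) gives $\|H_s(z)\|_2^2\le C\sum_r(y/|z|^2)^r(Cr/p)^s$. For $s\ge1$ this is $\lesssim p^{-1}(C/\sqrt p)^{s-1}$. Sum the square roots over $s$.

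(iv) The first bound is (3) with $s=0$. For fixed $r$, the $2r$ permutations with $h\tau=\tau$ have $E_h=\operatorname{tr}w^r$, and the others have $E_h=O(p^{r-1})$. This gives the values $\nu_r$.

For uniform integrability, fix $r$. Truncate the entries at level $a$ and center them to get $x'$, and put $W'=x'x'^\top-\mathbb Ex'x'^\top$. The upper triangular entries of $W-W'$ are uncorrelated, and their variances tend to zero uniformly as $a\to\infty$. The coefficient tensor of $U_r$ has bounded Euclidean norm. Replacing one factor at a time therefore shows that $\|U_r-U_r'\|_2\to0$ uniformly.

For bounded entries, $\|\operatorname{tr}GW'\|_4\le C_a\|G\|_F$. Also $\|F_1+F_2\|_4^2\le\|F_1\|_4^2+4\|F_2\|_4^2$ whenever $\mathbb E[F_2\mid F_1]=0$, as one sees by expanding the fourth power. Bonami's induction on the number of observations then bounds $\|U_r'\|_4$ by $C_{a,r}$ times the coefficient norm. This proves uniform integrability. ∎

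### Proofs of Theorem 1 and Proposition 1

Lemma 1 on a large circle gives $T(x^r)-\sum_j\theta_j^r=U_r+O_{L^2}(p^{-1/2})$ for $r\le M$. Hence $\Delta=O_P(m^{-1/2})$. Consistency follows from continuity of roots. The claim about $\hat\gamma_4$ follows from Lemma 1(iv) and the weak law for uniformly integrable arrays.

The coefficients of $\Phi=\prod_j(z-\theta_j)$ and $\tilde\Phi=\prod_j(z-\tilde\theta_j)$ are polynomials in the power sums. Take a bounded region $\mathcal R$ whose boundary has bounded length and stays a fixed distance from the spikes. For $\psi$ holomorphic near $\mathcal R$ and $\Delta\le c$,
$$\Big|\sum_{\tilde\theta_j\in\mathcal R}\psi(\tilde\theta_j)-\sum_{\theta_j\in\mathcal R}\psi(\theta_j)\Big|=\Big|\oint_{\partial\mathcal R}\psi\Big(\frac{\tilde\Phi'}{\tilde\Phi}-\frac{\Phi'}\Phi\Big)\Big|\lesssim\Delta\max_{\partial\mathcal R}|\psi|.\tag{4}$$
A small disc around a separated spike contains exactly one root of the real polynomial $\tilde\Phi$. That root is real, and (4) gives its rate. This proves Theorem 1.

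For Proposition 1, put $\psi=f(\chi-1_{\mathcal E_1})$ and apply Lemma 1(i) to $f\chi$ on $\partial\mathcal E$. Then $\zeta^{(\ell)}=\oint_{\partial\mathcal E}\psi'H^{(\ell)}$ is bounded by (1) and Lemma 1(iii). The term $\zeta=\sum_j\psi(\theta_j)-\sum_j\psi(\tilde\theta_j)$ is bounded by (4). ∎

### Proof of Theorem 2

Summing the series shows that $\mathcal J=\sum_\ell\sum_{r\ge1}a_ra_r^\top/\nu_{\ell r}$. The terms with $r\le|\mathcal S|$ and the Vandermonde determinant show that all eigenvalues of $\mathcal J$ have order $m$.

Put $\vartheta=\min_\ell\sqrt{y_\ell}-\delta/2$. With probability tending to one, $\vartheta$ bounds the moduli of the weak spikes and of their initial values. The series $\sum_rr^3\vartheta^r\nu_{\ell r}^{-1/2}$ converges uniformly. So the matrix $\tilde{\mathcal J}$ inverted in (2) equals $\mathcal J+o_P(m)$.

By Proposition 1 and Lemma 1(iii), $P^{(\ell)}(x^r)-\sum_{\mathcal S}\theta_j^r-U_r^{(\ell)}$ is a sum of two errors. One is centered, independent across machines, and has $L^2$ norm at most $C^rp^{-1/2}$. The other is at most $C^r\Delta/p$. Since $C^{r_0}=p^{o(1)}$, they contribute $o_P(\sqrt m)$ to the last sum in (2). Next,
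$$\sum_{\mathcal S}(\theta_j^r-\tilde\theta_j^r)=\tilde a_r^\top(\theta_{\mathcal S}-\tilde\theta_{\mathcal S})+O(r^2\vartheta^r\Delta^2),$$
and these remainders contribute $O_P(1)$.

Finally, $\|\sum_\ell U_r^{(\ell)}/\nu_{\ell r}\|_2\lesssim\sqrt m\max_\ell\nu_{\ell r}^{-1/2}$. Thus replacing $\tilde a_r,\hat\nu_{\ell r}$ by $a_r,\nu_{\ell r}$ in the noise term costs $o_P(\sqrt m)$. Altogether,
$$\tilde{\mathcal J}(\hat\theta_{\mathcal S}-\theta_{\mathcal S})=\sum_\ell\sum_{r\le r_0}\frac{a_rU_r^{(\ell)}}{\nu_{\ell r}}+o_P(\sqrt m).$$
The inner sums are independent and centered, and their tails in $r$ are uniformly small in $L^2$. By Lemma 1(iv), their squared norms are uniformly integrable and their covariances add up to $\mathcal J+o(m)$. Lindeberg's theorem completes the proof. ∎

### Proof of Theorem 3

Throughout, we discard events whose probability tends to zero. If the algorithm stops at step 2, then $|\theta_k|\le\sqrt y-\delta/20$. So $\iota\asymp1$ and Theorem 1 applies.

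Otherwise $\theta:=|\theta_k|\ge\sqrt y-\delta/5$, the sign is correct, and $|t-\theta-\delta/2|\le\delta/20$. There are boundedly many such $t$, all admissible, so we may fix one. Put $\varepsilon=\theta-\sqrt y$ and $F=\max\{1,f_K(\theta_k)\}$. We claim that
$$\mathbb E\Big|\oint_{|z|=t}f_K'H\Big|^2\lesssim\sigma_K^2:=1+\frac{F^2K^2}p\Big[\min\Big\{K,\frac1{\varepsilon_+}\Big\}+\frac{K^3K_*}p(1+K\varepsilon_+)\Big].\tag{5}$$

Choose $C_*$ so that $\varpi\|f_K\|\le1$ for all $K\le K_*$. By (1), we can take $r_*\le CK_*$, with $C$ independent of $c_*$. Apply Lemma 1(ii). The term $s=0$ is $\lesssim K^{-2}\sum_{r\le2K}r\lesssim1$.

Consider next $s=1$ and $j_1=k$. In the expansion of $\beta_k$ at infinity, the coefficient of $z^{-1-i}$ is $O(\theta^i)$. Hence the integral vanishes for $r>2K$, and otherwise it is $\lesssim KF\max\{\theta,\sqrt y\}^{-r}$. This term contributes $\lesssim F^2K^2\min\{K,1/\varepsilon_+\}/p$.

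For the remaining terms, shrink the contour to radius $t_K=\max\{\theta,\sqrt y\}+\delta/(10K)$, which crosses no pole. On this circle $|\beta_k|\lesssim K$, and $|\beta_j|\lesssim1$ for $j\ne k$. The mean of $|f_K'|^2$ there is
$$\lesssim\sum_{K<r\le2K}(t_K^2/y)^r\lesssim K(1+K\varepsilon_+)F^2.$$
Sum over $r$ by Parseval's identity, using $y\le t_K^2$. The terms with $s=1$ and $j_1\ne k$ contribute $\lesssim F^2K^2/p$. Each $s\ge2$ contributes
$$\lesssim\Big(\frac{CK^2K_*}p\Big)^{s-1}\frac{K^2}p\,K(1+K\varepsilon_+)F^2.$$
For small $c_*$, the square roots of these bounds form a convergent geometric series. This proves (5).

Apply (4) on the disc of radius $\theta-\delta/2$. The error from subtracting the smaller spikes is $\lesssim\Delta e^{-cK}f_K(\theta_k)$. So Proposition 1 gives
$$|Z_K-f_K(\theta_k)|\le|N_K|+C\Delta(1+e^{-cK}F),\qquad\mathbb EN_K^2\lesssim\sigma_K^2/m.\tag{6}$$

For $K|\varepsilon|\le C$, we have $F\lesssim1$ and $\sigma_K\lesssim1$. There are $O(\log p)$ values of $K$, so the errors (6) tend to zero uniformly over this range. Also $\log f_K(\theta_k)$ lies between $K$ and $2K$ times $\log(\theta/\sqrt y)$. Therefore $K_1\asymp\min\{1/|\varepsilon|,K_*\}$, and $\hat K$ lies in a deterministic set of bounded size. Since $d\log f_K(\varsigma x)/d\log x\ge K$, a small relative error in $Z_K$ produces an error in $\theta_k$ that is smaller by a factor of order $K$.

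If $Z_{K_1}\le2$, then $\varepsilon<0$ or $K_1=K_*$. In either case $K_1^2\asymp\iota$ and $f_{K_1}(\theta_k)\asymp1$. By (6), the error is $O_P(1/(K_1\sqrt m))$, as required.

If $Z_{K_1}>2$, then $\varepsilon\asymp1/K_1$, $\iota\asymp p\varepsilon$, and $K=\hat K\asymp\sqrt{K_*/\varepsilon}$. Put $a=K\varepsilon\asymp(p\varepsilon^3)^{1/6}\gtrsim1$. The bracket in (5) is $\lesssim1/\varepsilon$. Moreover,
$$F^{-2}\le e^{-ca}\lesssim a^{-4}\asymp K^2/(p\varepsilon).$$
Since $K\gtrsim p^{1/6}$, the factor $e^{-cK}$ is negligible. So the relative error in (6) is $O_P(K/\sqrt{mp\varepsilon})=o_P(1)$. Dividing by $K$ finishes the proof. ∎

### A decomposition of the score

Consider one machine under Assumption 4, with data $X$ and sample covariance matrix $S$. Let $\theta\in[\delta,1/\delta]$, and let $v$ be uniform on the sphere. Put
$$\alpha=1+\theta,\qquad R=n\theta/\alpha,\qquad q=v^\top Sv,\qquad\varepsilon=\theta-\sqrt y,\qquad\rho=\max\{|\varepsilon|,p^{-1/3}\}.$$
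The likelihood ratio against $\theta=0$ is $\mathcal L(v)=\alpha^{-n/2}e^{Rq/2}$, and the score is $s=R(q-\alpha)/(2\alpha\theta)$. Note that $\|s\|_4\lesssim\sqrt p$. For a tangent vector field $\xi$ on the sphere, write
$$\mathcal D\xi=\operatorname{div}(\mathcal L\xi)/\mathcal L=\operatorname{div}\xi+R\,\xi^\top Sv.$$

**Lemma 2.** *There is a real tangent field $\xi(X,v)$, smooth and odd in $v$ and equivariant under rotations, such that $\Xi=s+\mathcal D\xi$ satisfies*
$$\|\Xi\|_2^2\lesssim\iota(\theta,y),\qquad\|\xi\|_2^2\lesssim1/\rho,\qquad\|\Xi\|_4+\|\xi\|_4\le p^C.$$
*If $\varepsilon\le-\delta$, then $\|\Xi\|_2^2\le y/\{2(y-\theta^2)^2\}+o(1)$.*

*Proof. Step 1: an exact identity.* Let $S'$ be the compression of $S$ to $v^\perp$. It is a null Wishart matrix, with eigenvalues $\lambda_1,\dots,\lambda_{p-1}$. Put $\lambda_i=0$ for $p\le i\le n$, and let $\mathbf e=Sv-qv$. There are independent standard normals $x_1,\dots,x_n$, independent of $S'$, such that $q=\alpha\sum_ix_i^2/n$ and $\mathbf e$ has coordinates $(\alpha\lambda_i/n)^{1/2}x_i$ in the eigenbasis of $S'$.

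For $\operatorname{Im}z>0$, put $d_i=1/(z-\lambda_i)$, $g=\sum_{i<p}d_i$, $G=(z-S)^{-1}$, $\mu=v^\top Gv$ and $\xi_z=Gv/\mu-v$. Direct differentiation gives
$$\operatorname{div}\xi_z=\operatorname{tr}G/\mu-p-2\xi_z^\top\xi_z,\qquad\xi_z^\top Sv=z-q-1/\mu.$$
The Schur complement formulas give
$$\xi_z=(z-S')^{-1}\mathbf e,\qquad\operatorname{tr}G=g+\mu(1+\xi_z^\top\xi_z),\qquad\frac1\mu=z-\frac\alpha n\sum_{i\le n}zd_ix_i^2.$$
Combining these and using $R+n/\alpha=n$, we find
$$R(q-\alpha)+\mathcal D\xi_z=\frac{g-R}\mu-\xi_z^\top\xi_z+R(z-\alpha)-p+1=-\frac\alpha n(Q+N),$$
where
$$Q=\mathcal P(g)-n+z\sum_{i<p}d_i^2,\qquad\mathcal P(g)=zg^2+(n-p-nz)g+np,$$
$$N=\sum_{i\le n}\{(g-R)zd_i+\lambda_id_i^2\}(x_i^2-1).$$
We take $\xi=\operatorname{Re}\xi_z/(2\alpha\theta)$, for a point $z$ chosen below. Since $\mathbb E[N\mid S']=0$,
$$\|\Xi\|_2^2\le\frac{\mathbb E|Q|^2+\mathbb E|N|^2}{4n^2\theta^2},\qquad\mathbb E|N|^2=2\,\mathbb E\sum_{i\le n}|(g-R)zd_i+\lambda_id_i^2|^2.\tag{7}$$

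The eigenvalues of $S'$ have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\prod_i\lambda_i^{(n-p)/2}e^{-n\lambda_i/2}$. The divergence of the field $(\lambda_id_i)_{i<p}$ with respect to this density is exactly $Q/2$. Integration by parts against $\bar Q$ gives
$$\mathbb E|Q|^2=-2\,\mathbb E\sum_{i<p}\lambda_id_i\,\overline{d_i^2\,\mathcal P'(g)+2zd_i^3}.\tag{8}$$

*Step 2: a first choice of $z$.* The roots of $\mathcal P$ are $g_\pm=nw_\pm/(1+w_\pm)$. Here $w_\pm$ solve $z=1+y+w+y/w$, with $|w_-|\le\sqrt y\le|w_+|$. At the real point
$$\phi=1+y+\theta+y/\theta=(1+\sqrt y)^2+\varepsilon^2/\theta,$$
one solution is $w=\theta$, which gives the root $R$. For a small constant $c_0$ and $|z-\phi|\le c_0\rho^2$, it follows that $|g_\pm-R|\lesssim n\rho$.

Take $z_0=\phi+ic_0\rho^2$ and $\Upsilon=|g(z_0)-R|+n\rho$. Note that $\rho^{-2}\lesssim n\rho$. Since $\sum_{i<p}|d_i|^2=|\operatorname{Im}g|/\operatorname{Im}z$, at $z_0$ we have
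$$|d_i|+\lambda_i|d_i|\lesssim\rho^{-2},\qquad\sum_{i\le n}(1+\lambda_i)|d_i|^2\lesssim\Upsilon\rho^{-2},\qquad|g-R|+|\mathcal P'(g)|\lesssim\Upsilon.\tag{9}$$
Thus (8) yields $\|Q\|_2+\|\mathcal P(g)\|_2\lesssim\rho^{-2}\|\Upsilon\|_2$. Factoring $\mathcal P$ gives $\Upsilon^2\lesssim|\mathcal P(g)|+n^2\rho^2$. Together these imply
$$\|\Upsilon\|_4\lesssim n\rho,\qquad\|Q\|_2+\|\mathcal P(g)\|_2\lesssim n/\rho.\tag{10}$$
By (7) and (9), $\mathbb E|N|^2\lesssim\rho^{-2}\mathbb E\Upsilon^3\lesssim n^3\rho$. So $\|\Xi\|_2^2\lesssim p\rho$. Also $\mathbb E|\xi_z|^2=(\alpha/n)\mathbb E\sum_i\lambda_i|d_i|^2\lesssim1/\rho$. This settles the $L^2$ bounds when $\varepsilon>-p^{-1/3}$.

*Step 3: below the window.* Now let $\varepsilon=-\rho$ and $\Lambda=p\rho^3\ge1$. We use $z_1=\phi+ic_0\rho^2/\Lambda$. By [14, Theorem 2],
$$\mathbb P\big(\max_i\lambda_i>(1+\sqrt y)^2+x\big)\le Ce^{-cpx^{3/2}},\qquad0<x\le1.$$
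Hence the event $\Omega=\{\max_i\lambda_i\le\phi-\rho^2/(2\theta)\}$ fails with probability at most $Ce^{-c\Lambda}$.

Let $\Theta=2$ on $\Omega$ and $\Theta=2\Lambda$ otherwise. Every moment of $\Theta$ is bounded. For small $c_0$,
$$|d_i(z_1)|\le\Theta|d_i(z_0)|,\qquad|g(z_1)-R|\le(1+\Theta)|g(z_0)-R|.$$
So (9) holds at $z_1$ with an extra factor $\Theta^2$. Consequently (10) and the bound on $\xi$ hold at $z_1$ too.

To improve the bound on $N$, we identify the root near $g(z_1)$. For $|z-\phi|\le c_0\rho^2$, we have $|g_+(z)-R|\asymp n\rho$ and $|g_-(z)-R|\lesssim n|z-\phi|/\rho$, with constants independent of $c_0$. Moreover, $\operatorname{Im}g_+(z_0)\asymp c_0n\rho$, while $\operatorname{Im}g(z_0)<0$. Let
$$\Omega'=\Omega\cap\{|\mathcal P(g)|\le c_0^2n^2\rho^2\text{ at }z_0\}.$$
By (10), $\mathbb P(\Omega'^c)\lesssim\Lambda^{-2}$. On $\Omega'$, factoring $\mathcal P$ gives $|g(z_0)-R|\le Cc_0n\rho$. For small $c_0$, the value $g(z_1)$ is then at distance $\gtrsim n\rho$ from $g_+(z_1)$. Therefore, at $z_1$ and on $\Omega'$,
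$$|g-R|\lesssim\frac{|\mathcal P(g)|}{n\rho}+\rho^{-2},\qquad\sum_{i\le n}|d_i|^2\lesssim\frac n\rho.$$
The event $\Omega'$ thus contributes $\lesssim n\rho^{-5}$ to $\mathbb E|N|^2$. Using $\Upsilon^2\lesssim|\mathcal P(g)|+n^2\rho^2$ at $z_0$, its complement contributes
$$\lesssim\rho^{-2}\,\mathbb E[\Theta^C\Upsilon^3;\Omega'^c]\lesssim\rho^{-2}\big\{(n\rho)^3\Lambda^{-2}+(n/\rho)^{3/2}\big\}.$$
Hence $\mathbb E|N|^2\lesssim n^2\rho^{-2}\Lambda^{-1/2}$, and $\|\Xi\|_2^2\lesssim\rho^{-2}$.

Suppose now that $\varepsilon\le-\delta$. Then $\mathbb E|N|^2=o(n^2)$. By the M-P law, $n^{-1}\sum_i\lambda_id_i-w_-(z)\to0$ in probability near $\phi$, together with derivatives in $z$. At $z_1$ this gives
$$\frac1n\sum_i\lambda_id_i\bar d_i^{\,2}=\frac{w_-''(\phi)}2+o_P(1)=\frac{y\theta^3}{(y-\theta^2)^3}+o_P(1),\qquad\frac{\mathcal P'(g)}n=\theta-\frac y\theta+o_P(1).$$
The integrand in (8), divided by $n^2$, is $\lesssim\Theta^C\Upsilon^2/n^2$, which is uniformly integrable. Therefore $\mathbb E|Q|^2/n^2=2y\theta^2/(y-\theta^2)^2+o(1)$, and (7) gives the stated constant.

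The $L^4$ bounds hold in all cases because $\operatorname{Im}z\gtrsim1/p$. ∎

### Proof of Proposition 2

For a message $Y$, we have $J=\|\mathbb E[s\mid Y,v]\|_2^2$. Merging all exceptional messages into one symbol lowers $J$ by at most $\|s\|_4^2\,p^{-3/2}=o(1)$. So assume that $Y$ takes at most $2^b+1$ values, with $b=p^{1/100}$. By Lemma 2, it suffices to prove
$$\sqrt J\le\|\Xi\|_2+o(\sqrt\iota).\tag{11}$$

*Case 1: $\varepsilon\ge p^{-1/4}$.* Let $Z\perp v$ be a rotation equivariant function of $(X,v)$. Given $(v,|Z|)$, its direction is uniform in $v^\perp$, and so is sub-Gaussian with variance proxy $1/(p-1)$. On an event of conditional probability $\pi$, the mean direction therefore has squared norm at most $2\log(1/\pi)/(p-1)$. Averaging over messages gives
$$\|\mathbb E[Z\mid Y,v]\|_a\lesssim\sqrt{b/p}\,\|Z\|_a,\qquad a=2,4.$$
The function $\varphi=\mathbb E[s\mid Y,v]$ is smooth in $v$, with spherical gradient
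$$\nabla\varphi=\mathbb E[(n\alpha^{-2}+Rs)\mathbf e\mid Y,v]-R\varphi\,\mathbb E[\mathbf e\mid Y,v].$$
Hence $\|\nabla\varphi\|_2\lesssim p\sqrt b$. Integrating by parts in $v$ given $(X,Y)$, we obtain
$$J=\mathbb E[s\varphi]=\mathbb E[\Xi\varphi]+\mathbb E\big[\mathbb E[\xi\mid Y,v]^\top\nabla\varphi\big]\le\|\Xi\|_2\sqrt J+Cb\sqrt{p/\varepsilon}.$$
The last term is $o(p\varepsilon)$, which proves (11).

*Case 2: $\varepsilon<p^{-1/4}$.* Draw an independent Haar matrix $O\in SO(p)$, and put $X^\circ=O^\top X$ and $w=O^\top v$. Then $(X^\circ,w)$ has the law of $(X,v)$ and is independent of $O$. Let $f$ be the density of $w$ given $X^\circ$ with respect to the uniform measure. Let $w'$ be a conditionally independent copy of $w$, and put $\tau=w^\top w'$.

*The overlap is small.* Let $\bar{\mathcal L}=\int\mathcal L(v)\,dv$. For any $x>0$, we have $\mathbb P(\bar{\mathcal L}\le x)\le x$. Under $\theta=0$, the mean of $\mathcal L(v)\mathcal L(v')$ is $(1-\theta^2(v^\top v')^2)^{-n/2}$. Therefore
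$$\mathbb P(|\tau|>\eta)\le x+\frac{C\sqrt p}x\sup_{\eta<u<1}(1-\theta^2u^2)^{-n/2}(1-u^2)^{(p-3)/2}.$$
The logarithm of the last product is
$$\sum_{j\ge1}\frac{u^{2j}}{2j}(n\theta^{2j}-p+3)\le Cp^{3/4}u^2-cpu^4,$$
because $y\le1-\delta$. Take $\eta=C'p^{-1/8}$ with $C'$ large, and optimize over $x$. This gives
$$\mathbb P(|\tau|>\eta)\le e^{-c\sqrt p}.\tag{12}$$

*Harmonic estimates.* Let $\Pi_k$ project onto the space $\mathcal H_k$ of spherical harmonics of degree $k$. For a function $h$ on the sphere, the addition formula gives
$$a_k(h):=\frac{\|\Pi_kh\|_2^2}{\dim\mathcal H_k}=\iint h(w)h(w')G_k(w^\top w')\,dw\,dw'.$$
Here $G_k(u)=\mathbb E(u+i\sqrt{1-u^2}\,\omega)^k$, with $\omega$ a coordinate of a uniform point on $S^{p-2}$. Put $k_0=\lceil2p^{1/100}\rceil$. This representation shows that $|G_k|\le1$ and
$$|G_k(u)|\le(2\eta)^{\min\{k,k_0\}}\quad\text{for }|u|\le\eta.\tag{13}$$

For a unit $\psi\in\mathcal H_k$, consider the function $O\mapsto\langle\psi,h(O^\top\cdot)\rangle$. By Schur orthogonality its second moment is $a_k(h)$, and the functions from different degrees are orthogonal. It is a Laplace eigenfunction on $SO(p)$ with eigenvalue $k(k+p-2)$, in the metric with Ricci curvature $(p-2)/2$. By the Bakry–Émery theorem [4], the heat semigroup contracts $L^2$ into $L^a$ at time $\log(a-1)/(p-2)$. So for $k\le k_0$ and $a\ge2$, the $L^a$ norm of this function is at most $a^{2k}$ times its $L^2$ norm. Lifting from the sphere gives the same inequality for elements of $\mathcal H_k$.

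Condition on $X^\circ$. For a message value $t$, let $\pi_t=\mathbb P(Y=t\mid X^\circ)$ and
$$\mathcal K_th(v)=\pi_t^{-1}\,\mathbb E_O\big[\mathbb P(Y=t\mid X^\circ,O)\,h(O^\top v)\big].$$
Call $t$ *typical* if $\pi_t\ge e^{-k_0}$. The message is atypical with probability at most $(2^b+1)e^{-k_0}$. For typical $t$, Hölder's inequality with exponents $2k_0$ and $2$ gives, respectively,
$$\|\Pi_k\mathcal K_th\|_2^2\le3(2k_0)^{4k}a_k(h)\quad(k\le k_0),\qquad\|\Pi_{>k_0}\mathcal K_th\|_2^2\le e^{k_0}\sup_{k>k_0}a_k(h).\tag{14}$$

From now on let $h=f\,\mathcal D\xi=\operatorname{div}(f\xi)$, with $\xi$ evaluated at the data $X^\circ$. Given $X^\circ$ and $Y=t$, the vector $v$ has density $\mathcal K_tf$. By equivariance,
$$\mathbb E[\mathcal D\xi\mid X^\circ,Y=t,v]=\mathcal K_th(v)/\mathcal K_tf(v).$$
Both $f$ and $h$ are even, with integrals 1 and 0.

*The denominator.* By (12) and (13), we have $a_k(f)\le2(2\eta)^{\min\{k,k_0\}}$ for all $k$, outside a set of $X^\circ$ of probability $e^{-c\sqrt p}$. For typical $t$, (14) and hypercontractivity then give
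$$\|\Pi_{\le k_0}\mathcal K_tf-1\|_{50}\lesssim k_0^4\eta\lesssim p^{-0.085}.$$
The higher degrees have $L^2$ norm smaller than any power of $1/p$. Let $\mathcal B$ be the event that $Y$ is atypical or $\mathcal K_Yf(v)<1/2$. Markov's inequality gives $\mathbb P(\mathcal B)\le p^{-3}$. Hence $\|s1_{\mathcal B}\|_2=o(1)$.

*The numerator.* Extend a unit $\psi\in\mathcal H_k$ to a homogeneous polynomial. Its Euclidean gradient has components in $\mathcal H_{k-1}$ and squared $L^2$ norm $k(2k+p-2)$. Also $\int\psi h=-\int f\,\xi^\top\nabla\psi$, and $\dim\mathcal H_k/\dim\mathcal H_{k-1}\ge(k+p-3)/k$. Cauchy–Schwarz now yields
$$a_k(h)\le3k^2\,\mathbb E[\xi(w)^\top\xi(w')\,G_{k-1}(\tau)\mid X^\circ].$$
Use this bound for $2\le k\le k_0$, and the definition of $a_k(h)$ for $k>k_0$. By (12)–(14) and Lemma 2,
$$\mathbb E\sum_{t\text{ typical}}\pi_t\|\mathcal K_th\|_2^2\lesssim\|\xi\|_2^2\sum_{k=2}^{k_0}(2k_0)^{4k}k^2(2\eta)^{k-1}+o(1)\lesssim\frac{k_0^8\eta}\rho+o(1)=o(\iota).$$
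The polynomial $L^4$ bounds of Lemma 2 absorb the event $|\tau|>\eta$ and the degrees above $k_0$ into the $o(1)$.

Let $\mathcal F=\sigma(X^\circ,Y,v)$. The quantity $\|\mathbb E[\mathcal D\xi\mid\mathcal F]1_{\mathcal B^c}\|_2^2$ is at most twice the last display. Since $\mathcal B\in\mathcal F$,
$$\sqrt J\le\|\mathbb E[s\mid\mathcal F]\|_2\le\|s1_{\mathcal B}\|_2+\|\Xi\|_2+o(\sqrt\iota).$$
This proves (11). ∎

### Proof of Theorem 4

Draw $v$ uniformly and reveal it to the server. Given $(\theta,v)$, the messages are independent, so their Fisher informations add. Give $\theta$ the squared-cosine prior on $[\theta_0-h,\theta_0+h]$, whose information is $\pi^2/h^2$.

Project $\hat\theta$ onto this interval. The squared error of the projection is at most $\min\{(\hat\theta-\theta)^2,4h^2\}$. The van Trees inequality [10], followed by Jensen's inequality in $v$, gives
$$\sup_{v,\ |\theta-\theta_0|\le h}\mathbb E\min\{(\hat\theta-\theta)^2,4h^2\}\ge\Big(\sup_{|\theta-\theta_0|\le h}\sum_\ell J_\ell(\theta)+\frac{\pi^2}{h^2}\Big)^{-1}.$$
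We apply Proposition 2 with $\delta/2$ in place of $\delta$.

For (i), take $h=c\,\mathcal I^{-1/2}$ with $c$ small. Let $\rho_\ell$ be the value of $\rho$ at $(\theta_0,y_\ell)$. Since $\mathcal I\ge\rho_\ell^{-2}$, we have $h\le\min\{\rho_\ell,\delta\}/2$ for every $\ell$. So $\iota(\theta,y_\ell)\asymp\iota(\theta_0,y_\ell)$ on the interval, and the right side is $\gtrsim1/\mathcal I$.

For (ii), take $h=\frac12\sqrt{A/\mathcal J}$, which tends to zero. The right side is then at least $\{\mathcal J(1+o(1)+4\pi^2/A)\}^{-1}$. ∎
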